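# A Short Proof of Global Stability for Incremental Local Volt/Var Control Under Linearized Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global stability theorem of Yuan, Cavraro, Singh, and Cortés for incremental local Volt/Var control. The setting is theirs: linearized power flow with a symmetric positive definite matrix $\mathbf X$, constant loads, a common stepsize $\epsilon$, and nonincreasing $L$-Lipschitz local curves. We sum one sign inequality over the buses, complete a square, and apply the triangle inequality. This shows that the update is a contraction for $0<\epsilon<2/(1+L\|\mathbf X\|)$, and so gives existence, uniqueness, and global exponential stability of the equilibrium at once. The range contains that of the original theorem, and no larger one is valid for all such curves. The stability proof needs no slope matrices, matrix square roots, eigenvalue estimates, or appeal to Brouwer's theorem.

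## I. Introduction

Distributed energy resources (DERs) can support the voltages of a distribution grid by adjusting their reactive power in response to local measurements. Each adjustment also changes the voltages seen by the other DERs, so rules that are sensible in isolation may oscillate when run together. Yuan, Cavraro, Singh, and Cortés [1] learn a nonincreasing Lipschitz Volt/Var curve for each DER, and move each setpoint a fraction $\epsilon$ of the way toward that curve. Their main theorem says that, under linearized power flow and constant loads, this scheme is globally asymptotically stable when

$$
0<\epsilon<\min\Big\{1,\frac{2}{(1+\kappa)^2}\Big\},\qquad \kappa:=L\|\mathbf X\|. \tag{1}
$$

Here, $L$ bounds the slopes of the curves and $\mathbf X$ is the sensitivity of voltages to reactive powers. Our aim is to prove this theorem with as little machinery as possible.

*Literature Review:* The proof in [1] obtains an equilibrium from Brouwer's theorem and its uniqueness by contradiction. It then seeks a Euclidean contraction through a matrix of secant slopes and the Bauer–Fike theorem. A note appended to [1] acknowledges imprecisions and refers to a corrected proof, with a less restrictive stepsize, in [2, Proposition 7.1]. For differentiable curves, Jacobian eigenvalues give local stability under $\epsilon<\min\{1,2/(1+\kappa)\}$, see [3], [4]. Related incremental and filtered rules are analyzed in [5], [6].

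Two lines of global analysis are closest to ours. The first works with slope matrices. It is used in [7, Theorem IV.1] for joint active and reactive power control with differentiable curves. Freezing the active power there, and formally replacing the resistance matrix by $\mathbf X$, gives the condition $\epsilon<\min\{1,2/(1+\kappa)\}$. For linear gains, a symmetrization by $\mathbf X^{1/2}$ is carried out in [8, Lemma 2]. The second line, in [9, Section III], combines Brouwer's theorem, a uniqueness argument, and a weighted quadratic Lyapunov function. It allows monotone controllers that are not local, and requires $\epsilon<\min\{1,2/(1+\kappa^2)\}$.

*Statement of Contributions:* We prove the theorem of [1] under its own assumptions, without using any of its lemmas. The features of the argument are:

- It consists of one scalar inequality and two lines of computation. The only theorem it invokes is Banach's contraction principle.
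- The same computation gives existence, uniqueness, and a convergence rate.
- It covers $0<\epsilon<2/(1+\kappa)$, which is the largest range valid for all nonincreasing $L$-Lipschitz curves.

The contribution is the shorter route. We do not claim that the threshold or the individual devices are new. Our weighted norm is that of [9], written for reactive powers instead of voltages. Centering a slope-restricted nonlinearity is the loop transformation of absolute stability theory [10]. In operator theory, it is the standard passage from a cocoercive map to a nonexpansive one [11, Ch. 4], [12]. The text of [2] was not available to us, so our comparison of proofs does not include it. However, Proposition III.2 below shows that no valid stepsize condition depending only on $\mathbf X$ and $L$ can be weaker than ours.

*Outline:* Section II gives the model. Section III states the results and compares the argument with earlier ones. Section IV contains two examples, and Section V concludes. The proofs are in the Appendix.

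*Notation:* Bold lowercase and uppercase letters stand for vectors and matrices, and $a_n$ is the $n$-th entry of $\mathbf a$. We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces. The relation $\mathbf X\succ0$ means that $\mathbf X$ is symmetric and positive definite, in which case $\|\mathbf a\|_{\mathbf X}:=(\mathbf a^\top\mathbf X\mathbf a)^{1/2}$ is a norm.

## II. Grid Modeling and Problem Formulation

Let $\mathbf q,\mathbf v\in\mathbb R^C$ be the reactive power injections and the voltage magnitudes at the $C$ buses with DERs. As in [1], we use the linearized model $\mathbf v=\mathbf X\mathbf q+\hat{\mathbf v}$. Here $\mathbf X\succ0$, and the constant vector $\hat{\mathbf v}$ accounts for the uncontrolled injections. DER $n$ has a capability interval $\mathcal Q_n=[q_{\min,n},q_{\max,n}]$, and we set $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_C$.

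Each DER is assigned a curve $\phi_n:\mathbb R\to\mathbb R$, called its *equilibrium function*. The conditions imposed in [1] are:

- C1) $\phi_n$ is Lipschitz with constant $L_n$;
- C2) $\phi_n$ is nonincreasing;
- C3) $\phi_n$ takes its values in $\mathcal Q_n$.

Put $L=\max_nL_n$, $\kappa=L\|\mathbf X\|$, and $\boldsymbol\phi(\mathbf v)=(\phi_n(v_n))_{n=1}^C$. For a stepsize $\epsilon>0$, the closed loop is

$$
\mathbf q(t+1)=(1-\epsilon)\mathbf q(t)+\epsilon\boldsymbol\phi(\mathbf v(t)),\qquad \mathbf v(t)=\mathbf X\mathbf q(t)+\hat{\mathbf v}. \tag{2}
$$

Equivalently, $\mathbf q(t+1)=\mathbf g(\mathbf q(t))$, where

$$
\mathbf g(\mathbf q):=(1-\epsilon)\mathbf q+\epsilon\boldsymbol\phi(\mathbf X\mathbf q+\hat{\mathbf v}).
$$

The equilibria of (2) are the pairs $(\mathbf q^\sharp,\mathbf X\mathbf q^\sharp+\hat{\mathbf v})$ with $\mathbf g(\mathbf q^\sharp)=\mathbf q^\sharp$. They do not depend on $\epsilon>0$. The problem is to show that there is exactly one, and that it is Lyapunov stable and attracts every trajectory.

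## III. Global Stability of Local Volt/Var Control

Our first result contains the theorem of [1].

**Proposition III.1.** *(Global exponential stability):* Let $\mathbf X\succ0$, let C1) and C2) hold, and suppose that

$$
0<\epsilon<\frac{2}{1+\kappa}. \tag{3}
$$

Then (2) has exactly one equilibrium $(\mathbf q^\sharp,\mathbf v^\sharp)$, and it is globally asymptotically stable. More precisely, for all $\mathbf q(0)\in\mathbb R^C$ and $t\ge0$,

$$
\|\mathbf q(t)-\mathbf q^\sharp\|_{\mathbf X}\le\rho^t\,\|\mathbf q(0)-\mathbf q^\sharp\|_{\mathbf X}, \tag{4}
$$

where $\rho:=\max\{1-\epsilon,\ \epsilon(1+\kappa)-1\}\in[0,1)$. If also C3) holds, $\epsilon\le1$, and $\mathbf q(0)\in\mathcal Q$, then $\mathbf q(t)\in\mathcal Q$ for all $t\geq0$.

Since $1+\kappa\ge1$, condition (1) implies (3). Hence Proposition III.1 gives the global stability theorem [1, Proposition III.2], together with the feasibility and uniqueness statement that precedes it there. The next result shows that (3) cannot be relaxed.

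**Proposition III.2.** *(Sharpness of the stepsize condition):* Fix $\mathbf X\succ0$, $\hat{\mathbf v}$, $L>0$, and limits $q_{\min,n}<q_{\max,n}$. There are functions satisfying C1)–C3), with $L_n=L$, whose equilibrium is not asymptotically stable for any $\epsilon\ge2/(1+\kappa)$.

**Remark III.3.** *(Sign inequality vs. slope matrices):* In its most economical form, the slope-matrix argument has four steps before Banach's principle applies:

1. Build, by cases, a diagonal matrix $\mathbf M$ of absolute secant slopes.
2. Change coordinates by $\mathbf X^{1/2}$ to symmetrize the update.
3. Locate the spectrum of $\mathbf X^{1/2}\mathbf M\mathbf X^{1/2}$ in $[0,\kappa]$.
4. Use the spectral theorem to convert this into a norm bound.

Our proof reaches the same factor $\rho$ with none of these steps. It forms no difference quotient and no matrix other than $\mathbf X$. Beyond $\mathbf X\succ0$, it needs only $\mathbf y^\top\mathbf X\mathbf y\le\|\mathbf X\|\,\mathbf y^\top\mathbf y$. •

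**Remark III.4.** *(One estimate vs. separate estimates):* The proof in [9] first establishes existence and uniqueness. It then bounds the cross term of a Lyapunov difference by monotonicity, bounds the quadratic term by Lipschitz continuity, and compares the Euclidean and weighted norms in both directions. Here, C1) and C2) enter once, through the single inequality (5), and the preliminary steps are unnecessary. Keeping the two conditions together also gives $2/(1+\kappa)$ in place of $2/(1+\kappa^2)$, which is an improvement whenever $\kappa>1$. On the other hand, [9] covers nonlocal controllers, which we do not treat. •

## IV. Numerical Examples

### A. The Role of the Weighted Norm

The Euclidean contraction of the voltages sought in [1] can fail for every stepsize. Take

$$
\mathbf X=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad \hat{\mathbf v}=\begin{bmatrix}1\\1\end{bmatrix},\qquad \mathcal Q=[-1,1]^2 .
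$$

Let $\phi_1(v)$ be $-6(v-1)$ clipped to $[-1,1]$, and let $\phi_2\equiv0$. The equilibrium is $(\mathbf 0,\hat{\mathbf v})$. Starting from $\mathbf q(0)=s(4,-3)^\top$ with $0<s\le1/6$, one step takes the voltage error from $s(1,-2)^\top$ to $s(1-7\epsilon,\,-2-4\epsilon)^\top$. Its squared Euclidean norm grows from $5s^2$ to $(5+2\epsilon+65\epsilon^2)s^2$, for every $\epsilon>0$.

### B. The IEEE 37-Bus Feeder

For the controllers trained in [1], the reported value of the bound (1) is $0.3691$, so $\kappa\approx1.33$. In the linearized model, (3) therefore certifies stepsizes up to about $0.86$, whereas the condition of [9] certifies those up to about $0.72$. The factor $\rho$ is smallest at $\epsilon=2/(2+\kappa)\approx0.60$, where $\rho\approx0.40$.

## V. Conclusions

We have proved global stability of incremental local Volt/Var control from one sign inequality per bus. The argument recovers the theorem of [1] and reaches the largest stepsize range valid for all nonincreasing curves with a given Lipschitz bound. Like the original result, it concerns linearized power flow, constant loads, and a common stepsize. The nonlinear AC model and unbalanced grids lie outside its scope.

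## Appendix A: Technical Lemma

**Lemma A.1.** *(Banach's contraction principle [13, Theorem 9.23]):* Let $g$ map a nonempty complete metric space with metric $d$ into itself. If there is $\rho\in[0,1)$ such that $d(g(a),g(b))\le\rho\,d(a,b)$ for all $a,b$, then $g$ has exactly one fixed point.

## Appendix B: Proofs of Propositions

*Proof of Proposition III.1.* Take any $\mathbf q,\mathbf q'\in\mathbb R^C$, with voltages $\mathbf v=\mathbf X\mathbf q+\hat{\mathbf v}$ and $\mathbf v'=\mathbf X\mathbf q'+\hat{\mathbf v}$. Set

$$
\mathbf x=\mathbf q-\mathbf q',\qquad \mathbf y=\boldsymbol\phi(\mathbf v)-\boldsymbol\phi(\mathbf v'),\qquad c=\kappa/2 .
$$

The function $\phi_n$ is nonincreasing by C2), while $s\mapsto\phi_n(s)+Ls$ is nondecreasing by C1). The product of their increments from $v_n'$ to $v_n$ is therefore nonpositive:

$$
y_n\big(y_n+L(\mathbf X\mathbf x)_n\big)\le0 . \tag{5}
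$$

Expanding the square and summing (5) over $n$ gives

$$
\|\mathbf y+c\mathbf x\|_{\mathbf X}^2-\|c\mathbf x\|_{\mathbf X}^2
=\mathbf y^\top\mathbf X\mathbf y+\kappa\,\mathbf y^\top\mathbf X\mathbf x
\le\|\mathbf X\|\,\mathbf y^\top(\mathbf y+L\mathbf X\mathbf x)\le0 .
$$

Hence, by the triangle inequality,

$$
\|\mathbf g(\mathbf q)-\mathbf g(\mathbf q')\|_{\mathbf X}
=\|(1-\epsilon-\epsilon c)\mathbf x+\epsilon(\mathbf y+c\mathbf x)\|_{\mathbf X}
\le\big(|1-\epsilon-\epsilon c|+\epsilon c\big)\|\mathbf x\|_{\mathbf X}.
$$

The last factor equals $\rho$, and $\rho<1$ by (3). Lemma A.1 gives a unique fixed point $\mathbf q^\sharp$, and iterating the estimate with $\mathbf q'=\mathbf q^\sharp$ gives (4). Since $\mathbf v(t)-\mathbf v^\sharp=\mathbf X(\mathbf q(t)-\mathbf q^\sharp)$, the bound (4) yields both Lyapunov stability and global convergence.

Finally, if C3) holds and $\epsilon\le1$, then $\mathbf g(\mathbf q)$ is a convex combination of two points of $\mathcal Q$ whenever $\mathbf q\in\mathcal Q$. ∎

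*Proof of Proposition III.2.* Choose $\mathbf q^\sharp$ in the interior of $\mathcal Q$, and set $\mathbf v^\sharp=\mathbf X\mathbf q^\sharp+\hat{\mathbf v}$. Let $\phi_n(v)$ be $q_n^\sharp-L(v-v_n^\sharp)$ clipped to $\mathcal Q_n$. Then C1)–C3) hold and $(\mathbf q^\sharp,\mathbf v^\sharp)$ is the equilibrium.

Let $\boldsymbol\xi$ be a unit vector with $\mathbf X\boldsymbol\xi=\|\mathbf X\|\boldsymbol\xi$. There is $\delta>0$ such that no clipping occurs at $\mathbf q^\sharp+s\boldsymbol\xi$ for $|s|\le\delta$. For these $s$,

$$
\mathbf g(\mathbf q^\sharp+s\boldsymbol\xi)=\mathbf q^\sharp+\big(1-\epsilon(1+\kappa)\big)s\boldsymbol\xi .
$$

If $\epsilon\ge2/(1+\kappa)$, the multiplier is at most $-1$. A trajectory starting at $\mathbf q^\sharp+s\boldsymbol\xi$ with $0<|s|\le\delta$ thus either leaves the closed ball of radius $\delta$ about $\mathbf q^\sharp$, or stays at distance at least $|s|$ from $\mathbf q^\sharp$ forever. As $|s|$ can be arbitrarily small, the equilibrium is not asymptotically stable. ∎
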